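# Learning Deterministic Markov Models Without Resets: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov model (DMM) maps each history, through a finite automaton, to a state that predicts the reward and the next state. The observations themselves are not modeled. We ask whether an agent can efficiently learn an identifiable DMM during one uninterrupted interaction, in which it must explore before it knows the states. The answer depends on the geometry of the finite set of possible reward distributions. If none of them is a mixture of the others, we recover the DMM exactly in quasi-polynomial time, without assuming that random play explores well or that a synchronizing word exists. If one of them is a mixture of the others, learning requires time exponential in a power of the problem size, under a subexponential learning-with-rounding assumption. For binary rewards, two possible success probabilities give the first case and any three give the second.

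**Keywords:** partially observable reinforcement learning, deterministic Markov models, exploration without resets, automata learning, learning with rounding

## 1. Introduction

In partially observable reinforcement learning (RL), an agent must decide what to remember about its past. Mahmud and Lloyd proposed keeping this memory in a deterministic Markov model. Once the DMM is known, the problem becomes a finite Markov decision process (MDP). They gave a likelihood based only on rewards, studied its consistency under an identifiability assumption, and searched for models heuristically. Their motivating expectation was that such models are easier to learn than POMDPs. They left open the construction of a principled algorithm and the treatment of exploration.

We address both questions. For each fixed finite set of reward distributions with rational probabilities, we determine whether learning is possible in quasi-polynomial time. The negative half of this classification rests on a cryptographic assumption.

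### 1.1 Our Approach in Brief

Suppose a reward distribution is not a mixture of the others. Then some function of the reward has mean zero under it and positive mean under all the rest. Weighting the data by this function removes every state with that reward distribution. We show that logarithmically many such weights isolate one state, and that the agent can recognize when this has happened. The weighted data then behave as if the agent had been reset to that state.

Suppose instead that one distribution is a mixture of others. Several states can then announce themselves by different rewards and immediately merge. They are easy to tell apart individually, yet together they produce the same rewards as a state that announces nothing. We use this to build an identifiable automaton that hides its own state and renews the concealment indefinitely.

### 1.2 Exploring Before the States Are Known

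Mahmud and Lloyd, following Chrisman (1992), stress that an agent must direct its exploration before it knows which states exist. They call this the exacerbated exploration-exploitation problem.

Without resets, an agent that crosses one unknown transition loses track of its state. It may also enter a region that random play takes exponentially long to leave. Our algorithm therefore finds a new substitute for a reset in every phase, wherever the agent happens to be.

### 1.3 Related Work

With resets, distinguishable probabilistic automata can be learned in polynomial time (Clark and Thollard, 2004). Ronca and De Giacomo (2021) and Ronca et al. (2022) extend this to episodic RL when the state determines the observation distribution. The latter paper notes that it is unclear whether automata techniques apply when it does not.

Without resets, Rivest and Schapire (1993) use homing sequences and counterexamples, and Ron and Rubinfeld (1997) handle noisy outputs when the cover time is small. In both settings the learner chooses every input, whereas our agent does not choose its observations. Freund et al. (1997) treat uncontrolled inputs for randomly labeled automata. Shalizi and Klinkner (2004) assume synchronizing suffixes of bounded length, and their time bound is exponential in that length.

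Representation selection (Maillard et al., 2011; Ortner et al., 2019) applies to our setting. Its cost is polynomial in the number of candidate models, and so exponential in the number of states. The classical hardness result of Kearns et al. (1994) relies on states that short experiments cannot distinguish. In our hard instances, two steps distinguish any pair of states.

We borrow several tools. Isolating one of $n$ objects by about $\log n$ attributes is the idea behind partial identification (Wigderson and Yehudayoff, 2012). Steering toward unknown transitions comes from Kearns and Singh (2002). The reduction uses the programs of Barrington (1989) and their randomization by Kilian (1988). It also uses the shifting trick of Applebaum et al. (2009) and the approach of Applebaum (2011) to encrypting functions of a secret key.

### 1.4 Paper Organization

Section 2 defines the problem and states the dichotomy. Section 3 gives the algorithm, Section 4 gives the hard environments, and Section 5 concludes. The proofs are in the appendices.

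## 2. Modeling RL Environments

### 2.1 Preliminaries

The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subset[0,1]$ are finite. A history is a word over $\Sigma\triangleq\mathcal A\times\mathcal O$. We write $[m]\triangleq\{0,\dots,m-1\}$.

Throughout, $\Theta$ is a fixed, known, finite set of at least two distributions on $\mathcal R$, with rational probabilities. Hidden constants may depend on $\Theta$. We say $\Theta$ is in *convex position* if no member is a convex combination of the others.

### 2.2 Identifiable Environments

A DMM has states $\mathcal S$, a start state $q_\circ$ and a partial transition function $\delta:\mathcal S\times\Sigma\to\mathcal S$, extended to words as usual. It also carries a labeling $\ell:\mathcal S\times\mathcal A\to\Theta$.

**Definition 1** *An environment has parameters $(n,L,p,D)$, where $n\ge2$ and $L,D\ge1$, if some DMM with at most $n$ states satisfies the following. Here $h$ is any possible history and $s=\delta(q_\circ,h)$.*

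* **(A1)** *After $h$ and action $a$, the reward is drawn from $\ell(s,a)$ and the observation from some $O(\cdot|h,a)$. The draws are independent of each other and of earlier rewards. The distribution $\phi_{s,a}$ of the next state depends only on $s$ and $a$.*
* **(A2)** *$O(o|h,a)\ge p$ if $\delta(s,ao)$ is defined, and $O(o|h,a)=0$ otherwise.*
* **(A3)** *For any states $s\ne s'$ there are an action $a$ and a word $u$ with $|u|<L$, possible from both, such that $\ell(\delta(s,u),a)\ne\ell(\delta(s',u),a)$.*
* **(A4)** *The MDP with transitions $\phi$ has diameter at most $D$: each state can be reached from each other state in at most $D$ expected steps.*

*The size of the problem is $N\triangleq nD\,(2|\mathcal A||\mathcal O|/p)^L$.*

Condition (A1) consists of conditions (3) and (4) of Mahmud and Lloyd, with the conditional independence suggested by their likelihood. Conditions (A2) and (A3) strengthen their Assumption 12 to a quantitative one. Subject to these, the observations may depend on the entire history in any way.

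### 2.3 The Learning Problem

A learner knows the parameters and interacts with the environment once, without resets. It *identifies* the environment if it outputs $\delta$, $\ell$ and the current state, up to renaming of states. Time counts both interaction and computation.

**Theorem 2**

1. *If $\Theta$ is in convex position, some learner identifies every environment of Definition 1 with probability at least $1-\zeta$, in time $N^{O(\log n)}\,\mathrm{polylog}(2/\zeta)$.*
2. *Otherwise, under Assumption 5, there is $c>0$ such that no learner identifies every such environment with probability $2/3$ in time $2^{N^c}$. This holds even when $L=2$, actions do not affect the dynamics, and the state determines the observation distribution.*

Part 1 covers deterministic rewards, as in the harvesting tasks of Mahmud and Lloyd. It also covers any two reward distributions, and labels read through a known invertible noise channel. Part 2 covers any three Bernoulli distributions.

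## 3. Learning When No Distribution Is a Mixture

In this section $\Theta=\{\theta_1,\dots,\theta_k\}$ is in convex position.

### 3.1 Clues and Signatures

Strictly separating $\theta_i$ from the convex hull of the others gives a function $f_i:\mathcal R\to[-B,B]$ whose mean is $0$ under $\theta_i$ and lies in $[\mu,1]$ under every other member. The constants $B\ge1$ and $\mu>0$ depend only on $\Theta$.

A *clue* is a pair $c=(uao,i)$ with $|u|<L$. Its *weight* at state $s$ is $0$ if $\delta(s,uao)$ is undefined. Otherwise it is the mean of $f_i$ under $\ell(\delta(s,u),a)$. The *signature* $\mathrm{sig}(s)$ is the set of clues with positive weight at $s$.

A set of clues is *contradictory* if there is a pair $(u,a)$ such that, for every $i$, the set contains some clue $(uao_i,i)$.

**Lemma 3** *Every signature is nonempty and is not contradictory. The union of the signatures of two different states is contradictory. Moreover, $\mathrm{sig}(s)$ determines $\ell(s,\cdot)$.*

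Signatures can therefore serve as names for states, and a name means the same thing in every phase.

### 3.2 Trials and Anchors

Set $K\triangleq\lceil k\ln n\rceil$, $H\triangleq\lceil2D\rceil$, and

$$
\beta\triangleq\mu\Big(\frac p{2|\mathcal A|}\Big)^L,\qquad
\epsilon\triangleq\frac{p\beta}{2000n^3H},\qquad
\eta\triangleq\frac{\epsilon\beta}{3n},\qquad
\tau\triangleq\frac{\eta^{K+1}}2 .
$$

The learner keeps a set of named states and a set of *known* state-action pairs, both initially empty. For each known pair it stores all outgoing edges, whose endpoints are named, and an estimate of $\phi_{s,a}$.

A named state $y$ is *open* if it has an unknown action, and we fix one such action $a_y$. Dynamic programming in the estimated model gives a policy $\pi$ that maximizes the probability of reaching an open state within $H$ steps.

A phase consists of $J$ consecutive *trials*, with $J$ given in Lemma 11. A trial has three parts.

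1. **Wander.** Toss a fair coin. On heads, take a uniformly random action and repeat. Stop at the first tails, or after $(K+1)L$ actions.
2. **Steer.** Guess a named state $q$ uniformly. Pretend to be at $q$ and follow $\pi$, updating the pretended state along known edges. End the trial if there are no names, if an observation has no edge, or if $H$ steps pass without reaching an open state.
3. **Test.** On reaching an open state $y$, take $a_y$ and then $L$ uniformly random actions.

An *anchor* of depth $j\le K+1$ is a sequence of clues $\alpha=c_1\cdots c_j$. Its weight in a trial is $0$ unless the wander begins with the words of these clues, in order. In that case it is the product of their weights at the true states where they begin. We use three averages over the trials of a phase.

* $X(\alpha)$ is the average weight of $\alpha$.
* $Y(\alpha,q,y,o)$ is the same average, but a trial contributes only if its wander ends exactly with $\alpha$, its guess is $q$, it reaches $y$, and $a_y$ produces $o$.
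* $Y(\alpha,q,y,o,c)$ further multiplies each contribution by the weight of $c$ at the start of the last $L$ steps, or by $0$ if these steps do not begin with the word of $c$.

The learner computes estimates $\hat X$ and $\hat Y$ by replacing each mean of $f_i$ with the value of $f_i$ at the reward received. Omitting the argument $o$ means summing over it.

An anchor of depth $j$ is *heavy* if $\hat X(\alpha)\ge\eta^j$. It is *pure* if it is heavy, $j\le K$, and $\{c:\alpha c\text{ is heavy}\}$ is not contradictory. Both properties can be checked from the data.

### 3.3 The Algorithm

**Algorithm 1** Run the following for at most $n+n|\mathcal A|$ phases.

1. Run $J$ trials. Find a pure anchor $\alpha$ by enumeration. Let $Z=\eta^j$, where $j$ is its depth.
2. Let $q=\{c:\hat X(\alpha c)\ge\beta Z/4\}$. If this name is new, add it and begin the next phase.
3. Choose the open state $y$ that maximizes $\hat Y(\alpha,q,y)$. For each $o$, give $\delta(y,a_yo)$ the name
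$$\{c:\hat Y(\alpha,q,y,o,c)\ge p\beta Z/(50n^2)\}.$$
An empty set means that the edge is undefined.
4. For each successor $s'$, sum $\hat Y(\alpha,q,y,o)/\hat Y(\alpha,q,y)$ over the observations leading to $s'$. Store the distribution on successors nearest to this vector in $\ell_1$ distance, and declare $(y,a_y)$ known.
5. If an open state remains, begin the next phase. Otherwise run the learned automaton over this phase's history from every possible state. Score each run by $\hat X(\alpha)$, counting only trials in which the run is at $q$ when $\alpha$ ends. Output the automaton and the final state of the best run.

Appendix A shows that this algorithm satisfies Theorem 2(1). Afterward the agent faces an ordinary MDP.

**Corollary 4** *If $\Theta$ is in convex position, an agent can guarantee, with probability at least $1-2\zeta$, that its regret after $T>1$ steps against the optimal average reward is at most*

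$$N^{O(\log n)}\log(2/\zeta)+34Dn\sqrt{|\mathcal A|T\log(T/\zeta)}.$$

Thus not knowing the states adds a quasi-polynomial cost that is independent of $T$.

## 4. Hardness When One Distribution Is a Mixture

Now suppose that $\Theta$ contains distinct $\theta_0,\theta_1,\dots,\theta_k$ with

$$\theta_0=\sum_{i=1}^k\lambda_i\theta_i,\qquad\lambda_i>0 .$$

Necessarily $k\ge2$, and the $\lambda_i$ can be taken rational. We set $\lambda_0\triangleq1$, and let $\theta_1$ have the smallest mean among $\theta_1,\dots,\theta_k$.

### 4.1 The Assumption

For $Q$ divisible by $60$, $x\in\{0,1\}^d$ and $z\in\mathbb Z_Q^d$, define

$$F_x(z)\triangleq\Big\lfloor\frac{60}Q\big(\langle x,z\rangle\bmod Q\big)\Big\rfloor\in\mathbb Z_{60}.$$

A *real sample* is $(z,F_x(z))$ with $z$ uniform. A *random sample* has an independent uniform label instead.

**Assumption 5** *There are $c_0>0$ and a polynomial $Q(d)$, with values positive multiples of $60$, such that no algorithm running in time $2^{d^{c_0}}$ distinguishes real samples, for uniform $x$, from random samples with advantage $2^{-d^{c_0}}$ for all large $d$.*

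This is subexponential hardness of learning with rounding (Banerjee et al., 2012), with a binary secret and a polynomial modulus. With this many samples it is not known to follow from hardness of learning with errors. The reduction below is unconditional.

### 4.2 Merging States

A *merge* acts on a value $w\in[m]$ and uses a *shift* $e\in\{0,1\}$. Let $U=(U(1),\dots,U(k))$ be a tuple of distinct elements of $[m]$, indexed modulo $k$. The *role* of $w$ is $j=i\in\{1,\dots,k\}$ if $w=U(i+e)$, and $j=0$ if $w$ is not in $U$.

The merge draws $U$ with probability proportional to $\lambda_j$. It then identifies all elements of $U$ with the smallest of them and renumbers the values in order. This sends $w$ to some $w'\in[m-k+1]$, and always sends $0$ to $0$. The reward of the merge is drawn from $\theta_j$.

**Lemma 6** *Fix $e$ and let $w$ be uniform. The joint distribution of $w$, $U$, the reward $r$ and $w'$ can also be generated backward as follows.*

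* *Independently draw $w'$ uniformly, $U$ uniformly, and a pair $(i,r)$, $1\le i\le k$, with probability $\lambda_i\theta_i(r)$.*
* *If $w'$ is the merged value, set $w=U(i+e)$. Otherwise let $w$ be the unique preimage of $w'$.*

So an observer who does not know $w$ learns nothing about $e$ or $w'$ from $(U,r)$. Each merge uses up only $k-1$ of the $m$ values, so a short register can hide many shifts.

### 4.3 The Environments

Fix $d\ge3$ and a secret $x\in\{0,1\}^d$. Identify $\mathbb Z_{60}$, as a set, with the alternating group $A_5$. Let $P=d^{O(1)}$, with $P\ge2$, be the program length in Lemma 14. Let $\nu$ be the least positive integer with $M\triangleq60^\nu\ge4k\nu Pd^2$, and identify $A_5^\nu$ with $[M]$.

Time is divided into three units:

* a *block* has $d$ steps;
* a *segment* has $\nu P$ blocks, with $P$ consecutive blocks assigned to each coordinate of $A_5^\nu$;
* a *period* has $d$ segments, and so $\Lambda\triangleq\nu Pd^2$ steps.

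Write $M_t\triangleq M-(k-1)t$. Then $M_\Lambda\ge3M/4$ and $M_{2\Lambda}\ge M/2>k$.

A state of the environment $\mathcal G_x$ has the following components.

| Component | Values |
|---|---|
| Clock $t$ | $[\Lambda]$ |
| Partial sum $b$ | $\mathbb Z_Q$ |
| Partial product $g$ | $A_5^\nu\cup\{\bot\}$ |
| Spare pad $w_1$ | $[M_t]$ |
| Active pad $w_2$ | $[M_{\Lambda+t}]$ |
| Latest roles $j_1,j_2$ | $\{0,\dots,k\}$ |

An observation contains a uniform $z\in\mathbb Z_Q$ and a uniform *offset* in $\mathbb Z_{60}$. With probability $1/\Lambda$ it also contains a *query*, which is a uniformly chosen pair in $\mathbb Z_Q\times(A_5^\nu\cup\{\bot\})$. Let $e=1$ if there is a query equal to the current $(b,g)$, and $e=0$ otherwise. Finally, the observation contains the tuples $U_1,U_2$ of independent merges on $w_1$ with shift $0$ and on $w_2$ with shift $e$.

The state is updated in this order.

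1. Apply both merges and record the roles. Add $x_{1+(t\bmod d)}z$ to $b$. If there was a query, set $g=\bot$.
2. At the end of a block, form its *symbol* $\lfloor60b/Q\rfloor+\text{offset}\in\mathbb Z_{60}$. Unless $g=\bot$, multiply the assigned coordinate of $g$ by the symbol on the right. Set $b=0$.
3. At the end of a segment, if $g\in[M_{t+1}]$, call the segment *successful* and set $w_1=g$. In either case reset $g$ to the identity.
4. At the end of a period, set $w_2=w_1$ and then $w_1=0$.
5. Advance the clock modulo $\Lambda$.

Actions affect only rewards. For $i=1,2$, the action $\mathrm{probe}_i$ has reward distribution $\theta_{j_i}$. For each $t'\in[\Lambda]$, the action $\mathrm{clock}_{t'}$ has distribution $\theta_1$ if $t=t'$ and $\theta_0$ otherwise.

A start state has $t=b=w_1=j_1=j_2=0$, $g$ equal to the identity, and any $w_2$. We keep the states reachable from these.

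**Lemma 7** *Each $\mathcal G_x$ satisfies Definition 1 with $L=2$ and $N=d^{O(1)}$.*

### 4.4 Simulating the Environment Without the Secret

The pads hide a computation with $x$, and that computation produces the pads. The next theorem shows that this circularity gives the agent no extra power.

**Theorem 8** *There is a simulator that takes samples and plays the environment's side of $T$ steps, against any agent, in time $T\,d^{O(1)}$. It aborts with probability at most $(T+1)2^{1-d}$.*

1. *Given real samples for $x$, the interaction is within $(T+1)2^{1-d}$ in total variation of an interaction with $\mathcal G_x$ from a uniform start state.*
2. *Given random samples and no abort, each reward of $\mathrm{probe}_2$ has distribution $\theta_0$, independently of everything the agent has seen.*

This yields Theorem 2(2). The hardness also extends to agents that never output a model.

**Corollary 9** *Suppose Assumption 5 holds and $\theta_1,\dots,\theta_k$ do not all have the same mean. There are $c,C>0$ such that no agent running in time $2^{N^c}$, over a horizon $T\ge2$, earns expected total reward within $T/N^C$ of the optimum in every $\mathcal G_x$ from every start state.*

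The absence of resets is essential here. With resets, repeated probes of the first merge reveal the fixed initial $w_2$, which can then be followed from the observed tuples. Queries then reveal $x$ one bit at a time, in polynomial time.

## 5. Conclusion

For identifiable DMMs over a fixed set of reward distributions, convex position decides whether learning without resets is possible in quasi-polynomial time. When it holds, an agent can discover the states and explore them together, with no model of its observations. When it fails, determinism and two-step identifiability still leave a cryptographically hard problem.

The lower bound is conditional on Assumption 5. The algorithm needs to know $\Theta$ and relies on (A2). We do not claim that its exponent $O(\log n)$ is optimal.

## Appendix A. Proofs for Section 3

**Proof [Proof of Lemma 3]** If $u$ is possible from $s$, the clues of $\mathrm{sig}(s)$ at $(u,a)$ use every index except that of $\ell(\delta(s,u),a)$. If $u$ is impossible, they use none. All claims follow from this and (A3). ∎

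### A.1 One Phase

Call the learner's knowledge *correct* if its names are true signatures, its edges are right, and its transition estimates have $\ell_1$ error at most $1/(4H)$. Consider a phase that starts with correct knowledge, and with either no names or some open state.

Let $X(\alpha,s)$ be the part of $X(\alpha)$ contributed by trials whose true state at the end of $\alpha$ is $s$. Let $Y^\circ$ be the part of $Y$ contributed by trials in which this state equals the guess $q$.

**Lemma 11** *For some $J=N^{O(K)}\log(2/\zeta)$, the following hold simultaneously with probability at least $1-\zeta/(n+n|\mathcal A|)$. In (b)–(e), $\alpha$ has depth at most $K$.*

* **(a)** *Every estimate, and every sum of estimates over a set of observations, is within $\tau$ of its unhatted value. This includes the scores of step 5, defined using the true $\delta$, for all choices of anchor and states.*
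* **(b)** *$X(\alpha c)\ge\beta X(\alpha,s)-\tau$ for $c\in\mathrm{sig}(s)$.*
* **(c)** *$\sum_yY^\circ(\alpha,q,y)\ge X(\alpha,q)/(8n)-\tau$ for named $q$.*
* **(d)** *$Y^\circ(\alpha,q,y,o,c)\ge p\beta\,Y^\circ(\alpha,q,y)-\tau$ for $c\in\mathrm{sig}(\delta(y,a_yo))$.*
* **(e)** *$\big|\sum_{o:\delta(y,a_yo)=s'}Y^\circ(\alpha,q,y,o)-\phi_{y,a_y}(s')Y^\circ(\alpha,q,y)\big|\le\tau$.*

**Proof** Neither the actions nor the observations of a phase depend on its rewards. Conditioned on those actions and observations, the rewards are therefore independent, with the distributions given by $\ell$. Each estimate is then an average of independent terms bounded by $B^{K+2}$, and its mean is the unhatted value. Hoeffding's inequality at accuracy $\tau/|\mathcal O|$ gives (a).

Each of (b)–(e) concerns an average of products $WV$. Here $W\in[0,1]$ is a weight times an indicator, determined at some moment of the trial, and $V\in[0,1]$ is determined later in that trial. The differences $W(V-E[V\mid\text{past}])$ form a bounded martingale difference sequence over the trials, so Azuma's inequality applies. It remains to bound the conditional means.

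For (b), the wander continues with the word of $c$ with probability at least $(p/(2|\mathcal A|))^L$, and the weight of $c$ is at least $\mu$. The same reasoning gives (d), with an extra factor $p$ for $o$. Condition (A1) gives (e).

For (c), the wander stops and the guess is $q$ with probability at least $1/(2n)$. By (A4) and Markov's inequality, some policy reaches an open state from $q$ within $H$ steps with probability at least $1/2$. Only known pairs are used before this happens. So for every policy, the true and estimated probabilities of this event differ by at most $H\cdot\frac1{8H}=\frac18$. Hence $\pi$ succeeds with probability at least $1/4$.

There are $N^{O(K)}$ statistics, and $B^{K+2}|\mathcal O|/\tau=N^{O(K)}$. A union bound completes the proof. ∎

We assume these inequalities in the next two lemmas. For $Z=\eta^j$ with $j\le K$, note that $\tau\le\eta Z\le\epsilon Z$.

**Lemma 12** *A pure anchor exists. For every pure anchor $\alpha$ there is a state $q$ with*

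$$X(\alpha,q)\ge Z/2,\qquad\sum_{s\ne q}X(\alpha,s)\le\epsilon Z.\tag{1}$$

**Proof** Call a state a *survivor* of $\alpha$ if, starting there, the word of $\alpha$ is possible and all its clues have positive weight. By (a), every heavy anchor has $X(\alpha)>0$ and so has a survivor.

The empty anchor is heavy. Suppose $\alpha$ is heavy, has depth at most $K$, and is not pure. Then there is $(u,a)$ such that for every $i$ some extension of $\alpha$ by a clue $(uao_i,i)$ is heavy. Follow each survivor through $\alpha$ and then $u$, and look at the label of $a$. Choose $i$ to be the index of the most common label.

The corresponding extension loses all survivors with this label, and all for which $u$ is impossible. It thus keeps at most a fraction $1-1/k$ of them. Since $n(1-1/k)^{K+1}<1$, this cannot happen $K+1$ times. So a pure anchor exists.

Now let $\alpha$ be pure. If $X(\alpha,s)\ge3\eta Z/\beta$, then (a) and (b) give $\hat X(\alpha c)\ge\eta Z$ for every $c\in\mathrm{sig}(s)$. By Lemma 3, at most one state has this property. Hence all states but one contribute at most $3n\eta Z/\beta=\epsilon Z$ in total. The remaining state contributes at least $Z-\tau-\epsilon Z\ge Z/2$. ∎

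**Lemma 13** *The phase adds a name or a known pair, and the knowledge remains correct.*

**Proof** Let $q$ be the state in (1). If $c\in\mathrm{sig}(q)$, then

$$\hat X(\alpha c)\ge\beta Z/2-2\epsilon Z>\beta Z/4.$$

Otherwise only states other than $q$ contribute, and $\hat X(\alpha c)\le2\epsilon Z<\beta Z/4$. So step 2 computes $\mathrm{sig}(q)$.

Suppose $q$ is already named. Weights are nonnegative, so (1) and (a) show that each $\hat Y$ with arguments $\alpha,q$ is within $2\epsilon Z$ of the corresponding $Y^\circ$. The same holds for sums over observations.

By (c), some $y$ has $Y^\circ(\alpha,q,y)\ge Z/(20n^2)$. The state chosen in step 3 therefore satisfies

$$Y^\circ(\alpha,q,y)\ge Z/(20n^2)-4\epsilon Z\ge Z/(25n^2).$$

If $c\in\mathrm{sig}(\delta(y,a_yo))$, then (d) gives

$$\hat Y(\alpha,q,y,o,c)\ge p\beta Z/(25n^2)-3\epsilon Z.$$

If $c$ is not in this signature, or the edge is undefined, then $Y^\circ(\alpha,q,y,o,c)=0$ and the estimate is at most $2\epsilon Z$. The threshold of step 3 separates these cases.

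Finally, (e) gives

$$\Big|\sum_{o:\delta(y,a_yo)=s'}\hat Y(\alpha,q,y,o)-\phi_{y,a_y}(s')\hat Y(\alpha,q,y)\Big|\le5\epsilon Z.$$

Since $\hat Y(\alpha,q,y)\ge Z/(50n^2)$, the vector in step 4 has $\ell_1$ error at most $250n^3\epsilon$. Passing to the nearest distribution at most doubles this, and $500n^3\epsilon\le1/(4H)$. ∎

### A.2 The Whole Run

**Proof [Proof of Theorem 2(1)]** With probability at least $1-\zeta$, the inequalities of Lemma 11 hold in all phases. By Lemma 13, within $n+n|\mathcal A|$ phases the named states form a nonempty set with no open member. This set is closed under transitions, so by (A4) it is $\mathcal S$. Lemma 3 supplies the labels.

In step 5, the run from the true state scores at least $Z/2-\epsilon Z$. A run that never coincides with the true state counts only trials in which the true state is not $q$. By (1), it scores at most $2\epsilon Z$. The best run therefore coincides with the true state at some time, and by determinism it does so from then on.

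Each phase takes $J\cdot O(KL+H)$ steps and computes $N^{O(K)}$ statistics. As $K=O(\log n)$, the time bound follows. ∎

**Proof [Proof of Corollary 4]** Algorithm 1 takes $N^{O(\log n)}\log(2/\zeta)$ interaction steps, each with regret at most $1$. Afterward, track the state and run UCRL2. In an MDP with at most $n$ states and diameter at most $D$, its regret from any start is at most $34Dn\sqrt{|\mathcal A|T\log(T/\zeta)}$ with probability $1-\zeta$ (Jaksch et al., 2010, Theorem 2). ∎

## Appendix B. Proofs for Section 4

### B.1 The Environments

**Proof [Proof of Lemma 6]** By symmetry, the normalizing constant in the draw of $U$ does not depend on $w$. So the forward procedure gives each consistent $(w,U,r,w')$ probability proportional to $\lambda_j\theta_j(r)$.

The backward procedure gives it probability proportional to $\lambda_j\theta_j(r)$ if $j\ne0$, and to $\sum_{i=1}^k\lambda_i\theta_i(r)=\lambda_0\theta_0(r)$ if $j=0$, with the same constant in both cases. The two distributions are therefore equal. ∎

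Because the offsets are uniform, the symbols are independent and uniform, and independent of the $z$'s and the queries. A segment has no query with probability at least $1-1/d\ge2/3$, and its product is then uniform on $[M]$. Thus:

$$\text{segments are successful independently, each with probability at least }1/2.\tag{2}$$

**Proof [Proof of Lemma 7]** The numbers of states, actions and observations are $d^{O(1)}$. Condition (A1) holds by construction, and (A2) holds with $p=d^{-O(1)}$.

For (A3), a single action distinguishes states with different clocks or different roles. States with the same clock have the same possible observations. If they differ in $w_i$, take $U_i$ to contain exactly one of the two values, and then use $\mathrm{probe}_i$. If they have the same $w_2$ but differ in $(b,g)$, take a query equal to one of the two pairs and let $U_2$ contain $w_2$. The shifts differ, so the roles differ, and $\mathrm{probe}_2$ distinguishes the states.

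For (A4), note that every state has a predecessor. For a start state, use a last segment that loads the required pad and ends with tuples avoiding both pads. Roles do not affect transitions, and each edge has probability at least $p$. It therefore suffices to reach any reachable $(t,b,g,w_1,w_2)$ within $3\Lambda$ steps with probability $d^{-O(1)}$.

Such a tuple obeys three constraints:

* $b=0$ if the bits of $x$ used so far in the block are all zero;
* either $g=\bot$ and a step of the segment has passed, or $g$ is the identity in all coordinates not yet multiplied;
* $w_1=0$ in the first segment of a period.

From any state, finish the current period, run a full period, and continue to clock $t$. By (2), with probability at least $1/4$ the last segment of the full period succeeds, and so does the last completed segment of the new period, if there is one. Condition on this event.

Each permitted $(b,g)$ then has probability at least $1/(2QM\Lambda)$. The loaded pads are independent and uniform, and are independent of $(b,g)$ and of the shifts. By Lemma 6 they remain so. Hence the tuple is reached with probability $d^{-O(1)}$. ∎

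### B.2 The Simulator

A *program* is a list of instructions $(i,\gamma_0,\gamma_1)$ with $\gamma_0,\gamma_1\in A_5$. On input $x$, each instruction selects $\gamma_{x_i}$. The output is the ordered product of the selected elements.

**Lemma 14** *There is $P=d^{O(1)}$ with the following property. Let $f:\{0,1\}^d\to A_5$ be given by a decision tree with at most $d$ internal nodes, each testing a congruence $\langle x,z\rangle\equiv b\pmod Q$. Then a program of length $P$ with output $f(x)$ can be built in time $d^{O(1)}$.*

**Proof** A congruence can be tested by carry-save addition, followed by comparison with $b,b+Q,\dots,b+dQ$. This gives a Boolean formula of depth $O(\log d)$. For each $\gamma\in A_5$, the condition $f(x)=\gamma$ is a disjunction over at most $d+1$ leaves of conjunctions of at most $d$ such tests or their negations. So it has a formula $\psi_\gamma$ of depth $O(\log d)$ over AND and NOT.

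Barrington's construction gives, for any formula $\psi$ of depth $h$ and any $\gamma\in A_5$, a program of length at most $4^h$ with output $\gamma^{\psi(x)}$. For NOT, take the program for $\gamma^{-1}$ and multiply its last instruction by $\gamma$. For AND, write $\gamma$ as a commutator and concatenate four programs. Every element of $A_5$ is a commutator (Ore, 1951).

Concatenate the $60$ programs for $\gamma^{\psi_\gamma(x)}$ and pad with identity instructions. ∎

**Lemma 15** *Given a program of length $P$ and $P$ real samples, one can generate, without knowing $x$, the vectors $z$ and final offsets of $P$ blocks with the following distribution. The vectors are independent and uniform. Independently of them, the symbols are uniform subject to their product being the program's output on $x$. Given random samples instead, all vectors and offsets are independent and uniform.*

**Proof** Draw $\rho_1,\dots,\rho_{P-1}$ uniformly from $A_5$, and let $\rho_0=\rho_P$ be the identity. In the $l$th instruction, replace each $\gamma$ by $\rho_{l-1}^{-1}\gamma\rho_l$. For every $x$, the product is unchanged and the proper partial products are independent and uniform. So the selected elements are uniform subject to their product.

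Write a resulting instruction as $(i,v_0,v_1)$ with $v_0,v_1\in\mathbb Z_{60}$. Take a fresh sample $(z,y)$. Obtain $z'$ by adding $(Q/60)(v_1-v_0)$ to the $i$th coordinate of $z$, and use the offset $v_0-y$.

The vector $z'$ is uniform whatever the instruction is. For a real sample, the symbol is

$$F_x(z')+v_0-y=v_0+(v_1-v_0)x_i=v_{x_i}.$$

For a random sample, the offset is uniform and independent of $z'$. ∎

**Proof [Proof of Theorem 8]** Since actions do not affect transitions, we generate all observations and potential rewards in advance. We do so for $\lceil T/\Lambda\rceil+1\le T+1$ periods. Clock rewards and unused offsets are drawn directly.

*Step 1: Queries and symbols.* Draw all queries and symbols. Abort if some period has more than $d$ queries or no successful segment. By (2), this has probability at most $1/(d+1)!+2^{-d}\le2^{1-d}$ per period.

Call the last successful segment of each period *final*, and discard its symbols. Conditioned on the information retained, the values loaded by the final segments are independent and uniform on their ranges. Given such a value, the segment's symbols are uniform subject to producing it.

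*Step 2: The other segments.* For each block outside a final segment, with symbol $v$, take a sample $(z,y)$. Use $z$ as the block's vector and $v-y$ as its final offset.

In each period, run the merges of the spare pad forward until the final segment overwrites it. This does not require $x$, since the values loaded earlier are known and all shifts are zero.

*Step 3: Threads.* The value loaded by a final segment undergoes merges for the rest of its period as $w_1$, and for the next period as $w_2$. Call this sequence of merges a *thread*, truncated at the end of the simulation. The uniform initial $w_2$ also starts a thread.

A shift can be nonzero only at a query, and no query lies in a final segment. At a query, $g$ is therefore known. Also $b=\langle x,\tilde z\rangle$, where $\tilde z$ is the block's vector from step 2 with its unread entries set to zero. So each shift is either a known constant or the indicator of a known congruence in $x$. In particular, no shift depends on the values loaded by final segments.

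For fixed $x$, the threads are thus independent sequences of merges, with fixed shifts and uniform initial values. Applying Lemma 6 to each merge in turn, we may generate each thread backward. We draw its last value, its tuples and its pairs $(i,r)$. None of these draws uses $x$, and they supply all tuples and rewards of the thread.

*Step 4: Loading the right value.* The backward procedure determines the initial value of the thread as a function $f(x)$. To describe $f$, trace all possible values backward from the last one.

At any merge, distinct values have disjoint sets of preimages, and only the merged value has a preimage that depends on the shift. So at most one possible value branches at each query, and none branches elsewhere. Hence $f$ is an explicit decision tree with at most $d$ internal nodes, each testing a congruence.

Apply Lemmas 14 and 15 to each of the $\nu$ coordinates of $f$. This produces a final segment with uniform vectors, whose symbols are uniform subject to loading $f(x)$. That is the conditional distribution required by step 1. The first thread needs no loading, because its initial value simply specifies the start state.

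With real samples, each step has drawn from the true conditional distribution given the earlier steps. The simulation is therefore exact outside the abort event, which proves part 1.

With random samples, all vectors and offsets are independent and uniform whatever the programs are. Every reward of $\mathrm{probe}_2$ comes from a pair $(i,r)$ in step 3. It has distribution $\theta_0$ and is independent of everything else displayed, which proves part 2. ∎

### B.3 Consequences

**Proof [Proof of Theorem 2(2)]** The labeled automaton of $\mathcal G_x$ reveals $x$. Use the clock actions to find a state with $t=0$, and follow $i-1$ observations without queries. Then compare two further query-free observations that differ only in having $z=0$ and $z=Q/60$. They lead to different states exactly when $x_i=1$.

Run the supposed learner against the simulator, read off a candidate $x$, and accept if it agrees with $d$ fresh samples. Real samples are accepted with probability at least $2/3-(T+1)2^{1-d}$, where $T=2^{N^c}$. Random samples are accepted with probability at most $60^{-d}$. Since $N=d^{O(1)}$, a small enough $c$ contradicts Assumption 5. ∎

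**Proof [Proof of Corollary 9]** Let $m_0$ be the mean of $\theta_0$, and let $m_0+\Delta_j$ be the mean of $\theta_j$. Then $\Delta_1<0<\Delta\triangleq\max_j\Delta_j$.

Actions do not affect transitions, so the optimal mean reward at a state is $m_0+\max(0,\Delta_{j_1},\Delta_{j_2})$. Any action other than $\mathrm{probe}_2$ has mean at most $m_0+\max(0,\Delta_{j_1})$.

From every state, some observation makes $j_1=0$ and $\Delta_{j_2}=\Delta$. So at each step after the first, the two expressions above differ by at least $p\Delta$ in expectation. Define

$$V\triangleq\frac1T\sum_{t=1}^T\mathbf 1\{a_t=\mathrm{probe}_2\}(r_t-m_0)\in[-1,1].$$

The agent's expected shortfall is then at least $(T-1)p\Delta-T\,E[V]$. If the shortfall is at most $Tp\Delta/4$, it follows that $E[V]\ge p\Delta/4$.

With random samples and no abort, Theorem 8(2) gives $E[V]=0$. Accept with probability $(1+V)/2$, taking $V=0$ on an abort. This test has advantage at least $p\Delta/8-(T+1)2^{1-d}$, which is $d^{-O(1)}$ when $c$ is small. This contradicts Assumption 5. Since $p\ge1/N$, a suitable $C$ exists. ∎

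## References

B. Applebaum. Key-dependent message security: Generic amplification and completeness. In *EUROCRYPT*, 2011.

B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*, 2009.

A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 1989.

L. Chrisman. Reinforcement learning with perceptual aliasing: The perceptual distinctions approach. In *AAAI*, 1992.

A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5, 2004.

Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 138, 1997.

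T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

J. Kilian. Founding cryptography on oblivious transfer. In *STOC*, 1988.

M. M. H. Mahmud and J. W. Lloyd. Deterministic-probabilistic models for partially observable reinforcement learning problems. Manuscript.

O.-A. Maillard, R. Munos, and D. Ryabko. Selecting the state-representation in reinforcement learning. In *NIPS*, 2011.

O. Ore. Some remarks on commutators. *Proceedings of the American Mathematical Society*, 2, 1951.

R. Ortner, M. Pirotta, A. Lazaric, R. Fruit, and O.-A. Maillard. Regret bounds for learning state representations in reinforcement learning. In *NeurIPS*, 2019.

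R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103, 1993.

D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27, 1997.

A. Ronca and G. De Giacomo. Efficient PAC reinforcement learning in regular decision processes. In *IJCAI*, 2021.

A. Ronca, G. Paludo Licks, and G. De Giacomo. Markov abstractions for PAC reinforcement learning in non-Markov decision processes. In *IJCAI*, 2022.

C. R. Shalizi and K. L. Klinkner. Blind construction of optimal nonlinear recursive predictors for discrete sequences. In *UAI*, 2004.

A. Wigderson and A. Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.
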